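\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{An asymptotically exact LMI design of adaptive observers for discrete-time nonlinear systems on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint estimation of the state and the time-varying parameters of a discrete-time $C^1$ system with additive process and measurement noise, whose signals stay in known boxes. Existing designs by linear matrix inequalities (LMIs) give sufficient conditions for an $\mathbb{L}_2$ bound on the error. We give a family of finite LMI problems for the design of Takagi-Sugeno (T-S) observers. Under a mild condition at the boundary of the boxes, the certified gains approach the optimal gain over all causal observers. When the optimal gain is finite, it is attained within a factor $1+\eps$ by an observer of order $O(1/\eps)$. In the worst case over plants, every continuous observer with this accuracy has order $\Omega(1/\eps)$. The number of LMIs grows exponentially with the order.
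\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive observer reconstructs the state of a system together with its unknown parameters. A classical systematic design for nonlinear continuous-time systems is that of Cho and Rajamani \cite{cho}, which relies on a matching condition. Bezzaoucha et al.\ \cite{bezz} treated time-varying parameters by applying the sector nonlinearity (SNL) transformation to the parameters themselves. This produces a T-S model with unmeasured premise variables.

Srinivasarengan, Ragot, Aubrun and Maquin \cite{sram} developed this approach in discrete time. Their Theorem~1 concerns the system
\begin{equation}\label{eq:lpv}
x_{k+1}=A(\Theta_k)x_k+B(\Theta_k)u_k,\qquad y_k=Cx_k,
\end{equation}
where $A$ and $B$ are affine and $\Theta_k$ lies in a box. It gives LMIs for a bound on the joint estimation error $e_k$ of the form
\begin{equation}\label{eq:old}
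\sum_k|e_k|^2\le V_0+\sum_k\left(|x_k|_{\Gamma^x}^2+|u_k|_{\Gamma^u}^2+|\Theta_k|_{\Gamma^\theta}^2+|\Delta\Theta_k|_{\Gamma^{\Delta\theta}}^2\right),
\end{equation}
where $V_0$ is quadratic in $e_0$ and $\Delta\Theta_k=\Theta_{k+1}-\Theta_k$. The conditions are only sufficient. Moreover, $x$, $u$ and $\Theta$ count as perturbations, so \eqref{eq:old} does not imply convergence even for constant parameters.

Later LMI designs for unmeasured premise variables \cite{guerra} and for unmeasured regressors \cite{tagh} also give sufficient conditions for a chosen observer structure. The relaxations of \cite{sala} are asymptotically exact for a given fuzzy summation, but they leave the conservatism of the chosen structure in place. Banks of observers \cite{meijer} and moving horizon estimators \cite{sm1,sm2} are robustly stable under detectability and excitation conditions. Their gains are not shown to be close to the best possible ones.

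Exact conditions for nonlinear worst-case problems are available through dynamic programming \cite{jb,krener}. The estimator then propagates a function on the state space and is infinite-dimensional in general. Finite-dimensional solutions are known for linear systems \cite{hsk}, and minimax estimators have been derived for finite sets of linear models \cite{kr}. We know of no earlier finite convex design that approaches the optimal gain, even for \eqref{eq:lpv}.

This paper gives such a design. It applies to $C^1$ plants with additive noise on bounded boxes, under a boundary condition (Assumption~\ref{as:boundary}). In this setting it improves on \cite{sram} in three ways.
\begin{enumerate}
\item The LMIs are sufficient and asymptotically necessary. Any gain achieved by any causal observer is certified, up to a factor $1+\eps$, for a T-S observer of finite order (Theorem~\ref{th:main}).
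\item The terms in $x$, $u$ and $\Theta$ can be removed from \eqref{eq:old} whenever some observer with finite noise gains does without them. In the absence of noise, constant parameters are then recovered exponentially fast (Theorem~\ref{th:adaptive}).
\item The order is $O(1/\eps)$, with a constant that depends only on the dimensions, the optimal gain and the weight of the initial error. This growth is optimal in the worst case among continuous observers (Theorem~\ref{th:order}).
\end{enumerate}

Two obstacles prevent a direct discretization of the problem. First, the horizon is infinite. We average staggered estimators of finite horizon, each restarted from the common estimate. This device is adapted from averaging fixed horizon control in online optimization \cite{lin}. Second, both sides of the desired inequality can vanish on noise-free trajectories, and then a rounding error of any size destroys the bound. Near these trajectories we use a linear $H_\infty$ estimator, which we join causally to a global estimator through the logarithmic cutoff familiar from potential theory.

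Sec.~\ref{sec:prelim} collects notation and known lemmas. Sec.~\ref{sec:model} formulates the problem and describes the observer. The main result is proved in Sec.~\ref{sec:main}. Sec.~\ref{sec:adaptive} treats convergence and the order of adaptive observers. Sec.~\ref{sec:example} gives an example, and Sec.~\ref{sec:conclusion} discusses the limits of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $|e|_P^2=e^TPe$, and $X^+$ for the pseudoinverse of $X$. Tuples of vectors are read as columns, and $z_{1:j}=(z_1,\dots,z_j)$. A star denotes a block determined by symmetry.

A \emph{box} is a product of compact intervals. A \emph{grid} subdivides each interval and so defines nodes and closed cells. To each node $i$ we attach the weighting function $h_i$, the product of the piecewise linear triangular membership functions of its coordinates. An interval reduced to a point has one node, with membership function $1$. Thus $h_i\ge0$ and $\sum_ih_i=1$, and only the corners of a cell have nonzero weight on that cell.

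On a cell, the SNL transformation \cite{tw} writes a continuous matrix function as a convex combination of \emph{vertex matrices}. These are obtained by replacing each entry with its minimum or its maximum on the cell. Throughout, exact extrema may be replaced by conservative bounds whose slack tends to zero uniformly with the mesh.

\subsection{Preliminary Results}

We use three known facts. The first is a case of the Schur complement.

\begin{lemma}[\cite{boyd}]\label{lem:schur}
For a scalar $g>0$, we have $\begin{bmatrix}gI&X\\ *&gI\end{bmatrix}\ge0$ if and only if $\|X\|\le g$.
\end{lemma}

The second is the completion of squares behind linear $H_\infty$ estimation \cite{hsk}.

\begin{lemma}\label{lem:square}
Let $S(\nu,z)$ be a positive semidefinite quadratic form and $E$ a matrix with $S(0,z)\ge|Ez|^2$ for all $z$. Then there is a matrix $K$ with $S(\nu,z)\ge|Ez-K\nu|^2$ for all $(\nu,z)$.
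\end{lemma}

\begin{proof}
Write $S=|S_1\nu+S_2z|^2$. Projection onto the range of $S_2$ gives
\[
S(\nu,z)\ge|S_2(z+S_2^+S_1\nu)|^2\ge|E(z+S_2^+S_1\nu)|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Borsuk--Ulam \cite{mat}]\label{lem:bu}
A continuous map from the boundary of $[-\frac12,\frac12]^m$ to $\R^{m-1}$ takes the same value at some pair of opposite points.
\end{lemma}

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System model and optimal gain}

Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k,\Theta_k)+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$, $\Theta_k\in\R^{n_\theta}$ and $y_k\in\R^{n_y}$. The map $f$ is $C^1$ on the whole space. If it is given only near the operating region, any $C^1$ extension may be used. This covers \eqref{eq:lpv} and T-S models with $C^1$ weights that depend on unmeasured states.

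The signals stay in known boxes:
\[
x_k\in\mathcal X,\qquad\Theta_k\in\mathcal P,\qquad u_k\in\mathcal U_k,\qquad y_k\in\mathcal Y.
\]
No other restriction is placed on $w$, $v$ or $\Delta\Theta$. The box $\Xi=\mathcal X\times\mathcal P$ has nonempty interior. The input boxes have period $T\ge1$. Taking $T=1$ admits all inputs in a fixed box, while $T>1$ can describe a periodic exciting input or a tube around it. All objects below are constructed separately for each of the $T$ starting phases. We suppress the phase and label the starting time $0$.

Put $\xi=(x,\Theta)$ and $F(\xi,u)=(f(x,u,\Theta),\Theta)$, so that
\begin{equation}\label{eq:residuals}
(w_k,\Delta\Theta_k)=\xi_{k+1}-F(\xi_k,u_k),\qquad v_k=y_k-Cx_k.
\end{equation}
We treat two choices of the perturbation vector:
\begin{align*}
\text{Case A:}\quad&d_k=(w_k,\Delta\Theta_k,v_k),\\
\text{Case B:}\quad&d_k=(w_k,\Delta\Theta_k,v_k,x_k,u_k,\Theta_k),\quad\text{with }f(0,0,0)=0.
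\end{align*}
Case B corresponds to \eqref{eq:old}. Case A omits the terms in $x$, $u$ and $\Theta$.

The observer receives an initial guess $\hat\xi_0\in\Xi$. Its data at time $j\ge1$ are
\[
a_j=(\hat\xi_0,u_0,y_0,\dots,u_{j-1},y_{j-1}),
\]
which range over a box $\mathcal A_j$. A \emph{record} of length $j$ is a point
\[
\omega=(a_j,\xi_{0:j})\in\mathcal B_j=\mathcal A_j\times\Xi^{j+1}.
\]
By \eqref{eq:residuals}, every record is a trajectory of \eqref{eq:plant} for suitable noises. Fix any weights $P>0$ and $\Gamma>0$, and define the \emph{residual}
\[
r_j(\omega)=\left(P^{1/2}(\xi_0-\hat\xi_0),\ \Gamma^{1/2}d_0,\ \dots,\ \Gamma^{1/2}d_{j-1}\right).
\]

A \emph{causal observer} is any sequence of maps $\hat\xi_j=\phi_j(a_j)$, with no restriction on memory or regularity. Its error is $e_k=\xi_k-\hat\xi_k$. It has \emph{gain at most $\gamma$} if, for every starting phase and every $j\ge1$,
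\begin{equation}\label{eq:gain}
|\xi_{1:j}-\phi_{1:j}|\le\gamma|r_j(\omega)|\qquad\text{for all }\omega\in\mathcal B_j.
\end{equation}
Written out, this is the usual bound
\[
\sum_{k=1}^j|e_k|^2\le\gamma^2\Big(|e_0|_P^2+\sum_{k=0}^{j-1}|d_k|_\Gamma^2\Big).
\]
Let $\gamma_*$ be the infimum of the gains of all causal observers. Let $\gamma_N$ be the same infimum when \eqref{eq:gain} is required only for $j\le N$. Since the data do not determine $\xi_1$, we have $0<\gamma_N\le\gamma_*\le\infty$.

The following condition is needed only for the necessity of the LMIs.

\begin{assumption}\label{as:boundary}
Every record with zero residual is a limit of records with zero residual for which all $\xi_l$ lie in the interior of $\Xi$.
\end{assumption}

\begin{remark}\label{rem:boundary}
In Case B, only the zero record can have zero residual, so it suffices that $0\notin\partial\Xi$. In Case A, let $C\mathcal X\subset\mathcal Y$. The assumption then holds if $f$ maps each $\mathcal X\times\mathcal U_k\times\mathcal P$ into the interior of $\mathcal X$.

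Without invariance, it still holds for all but countably many dilations of $\mathcal X$ about its centre, provided $\mathcal Y$ contains the corresponding outputs. To see this, fix the length and the phase. Let $G(x_0,u,\Theta)$ be the least dilation factor for which the box contains the noise-free trajectory. The function $G$ is continuous, so the assumption can fail only at a local minimum value of $G$. Each such value is the minimum of $G$ on some member of a countable base of open sets, so there are countably many.
\end{remark}

\subsection{Representation by deviations}

We introduce a reference $\bar\xi_l$ and an innovation $\nu_l$, both computed from $a_l$:
\begin{align*}
\text{Case A:}\quad&\bar\xi_0=\hat\xi_0,\quad\bar\xi_{l+1}=F(\bar\xi_l,u_l),\quad\nu_l=(y_0-C\bar x_0,\dots,y_{l-1}-C\bar x_{l-1}),\\
\text{Case B:}\quad&\bar\xi_l=0,\quad\nu_l=a_l.
\end{align*}
Let $z_l=\xi_l-\bar\xi_l$ and $\delta=(\nu_j,z_{0:j})$. In Case A,
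\[
(w_l,\Delta\Theta_l)=z_{l+1}-\Big[\int_0^1\partial_\xi F(\bar\xi_l+\lambda z_l,u_l)\,d\lambda\Big]z_l.
\]
In Case B,
\[
(w_l,\Delta\Theta_l)=z_{l+1}-\Big[\int_0^1DF(\lambda z_l,\lambda u_l)\,d\lambda\Big](z_l,u_l).
\]
The other entries of $r_j$ are linear in $\delta$. These formulas define a continuous matrix function $R_j$ with
\begin{equation}\label{eq:R}
r_j(\omega)=R_j(\omega)\delta.
\end{equation}

The matrix $R_j(\omega)$ has full column rank. In Case A, its rows determine $z_0$, then $z_1,\dots,z_j$ in turn, and then $\nu_j$. In Case B, they determine $z_l$ and $u_l$ for $l<j$ directly, and then the remaining entries. We write $\bar R_j(a_j)$ for the matrix obtained by setting $\delta=0$ in the integrals. It is also continuous and of full column rank, and it equals $R_j(\omega)$ when $r_j(\omega)=0$.

Let $H(\omega)$ and $Z(\omega)$ be the block rows of $R_j(\omega)^+$ that correspond to $\nu_j$ and $z_{1:j}$. They are continuous, and $\nu_j=Hr_j$, $z_{1:j}=Zr_j$. Since $R_j^+$ vanishes on the orthogonal complement of the range of $R_j$, every matrix $\mathbf K$ satisfies
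\begin{equation}\label{eq:norm}
\|Z-\mathbf KH\|=\max_{\delta'\ne0}\frac{|z'_{1:j}-\mathbf K\nu'_j|}{|R_j\delta'|},
\end{equation}
where $\delta'=(\nu'_j,z'_{0:j})$ is a free vector.

\subsection{Observer structure}

Choose a window length $N$ and a grid on $\mathcal B_N$. It induces grids on $\mathcal B_j$ and $\mathcal A_j$ for $j\le N$. The \emph{window estimator} is the T-S map
\begin{equation}\label{eq:window}
\phi_l(a_l)=\bar\xi_l+\sum_ih_i(a_l)\left(K_{l,i}\nu_l+\kappa_{l,i}\right),\qquad l=1,\dots,N,
\end{equation}
where $i$ runs over the nodes of $\mathcal A_l$. All its premise variables are known. The matrices $K_{l,i}$ and the vectors $\kappa_{l,i}$ are to be designed.

At each time $s\ge0$, we start the window estimator of the corresponding phase from the current estimate. The observer averages the $N$ active copies:
\begin{equation}\label{eq:observer}
\hat\xi_{k|s}=\phi_{k-s}(\hat\xi_s,u_s,y_s,\dots,u_{k-1},y_{k-1}),\qquad
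\hat\xi_k=\sat\Big(\frac1N\sum_{s=k-N}^{k-1}\hat\xi_{k|s}\Big).
\end{equation}
Here $\sat$ is the Euclidean projection onto $\Xi$, and $\hat\xi_{k|s}=\hat\xi_{k|0}$ for $s<0$.

A \emph{continuous observer of order $n_o$} is a recursion
\[
\zeta_{k+1}=\Phi_k(\zeta_k,u_k,y_k),\qquad\hat\xi_k=\Psi_k(\zeta_k),\qquad\zeta_k\in\R^{n_o},
\]
with continuous maps $\Phi_k$, $\Psi_k$ and with $\zeta_0$ determined by the initial guess. The observer \eqref{eq:observer} stores at most $N$ past estimates, inputs and outputs. It is therefore continuous of order at most $N(n_x+n_\theta+n_u+n_y)$.

\section{Joint state and time-varying parameter estimation}\label{sec:main}

For a node $i$ of $\mathcal A_j$, let $i|l$ be its truncation to $\mathcal A_l$. Define $\mathbf K_i$ and $\boldsymbol\kappa_i$ by
\[
\mathbf K_i\nu_j=(K_{l,i|l}\,\nu_l)_{l=1}^j,\qquad\boldsymbol\kappa_i=(\kappa_{l,i|l})_{l=1}^j.
\]
Both are linear in the design variables.

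Choose a threshold $t>0$. For a cell of $\mathcal B_j$, let $\underline r$ be the minimum of $|r_j|$ on it. The cell is \emph{inner} if $\underline r\le t$, and \emph{outer} otherwise. Its \emph{data corners} are the corners of its projection onto $\mathcal A_j$. We denote by $(Z^q,H^q)$ the SNL vertices of $(Z,H)$ on an inner cell, and by $(z^q,\nu^q)$ those of $(z_{1:j},\nu_j)$ on an outer cell.

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:plant} on the boxes of Sec.~\ref{sec:model}, in Case A or Case B. For every phase, every $j\le N$, every cell of $\mathcal B_j$, every data corner $i$ and every vertex $q$, impose the following LMIs in the variables $\gamma>0$, $K_{l,i}$ and $\kappa_{l,i}$:
\begin{align}
\boldsymbol\kappa_i=0,\qquad
\begin{bmatrix}\gamma I&Z^q-\mathbf K_iH^q\\ *&\gamma I\end{bmatrix}&\ge0&&\text{for an inner cell},\label{eq:inner}\\
\begin{bmatrix}\gamma\underline r\,I&z^q-\mathbf K_i\nu^q-\boldsymbol\kappa_i\\ *&\gamma\underline r\end{bmatrix}&\ge0&&\text{for an outer cell}.\label{eq:outer}
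\end{align}
\begin{enumerate}
\item[(a)] If the LMIs hold and $\gamma^2\|P\|<N$, then the observer \eqref{eq:window}--\eqref{eq:observer} has gain at most
\begin{equation}\label{eq:certified}
\left(\gamma^{-2}-\|P\|/N\right)^{-1/2}.
\end{equation}
\item[(b)] Let Assumption~\ref{as:boundary} hold and let $\gamma>\gamma_N$, which is the case if $\gamma>\gamma_*$. Then, for every sufficiently small $t$, the LMIs are feasible with this $\gamma$ on every sufficiently fine grid.
\item[(c)] Let Assumption~\ref{as:boundary} hold, and let $\gamma_*<\infty$, $0<\eps\le1$ and $N\ge2\gamma_*^2\|P\|/\eps$. Then, for a suitable threshold and grid, the LMIs have a solution whose certified gain \eqref{eq:certified} is at most $(1+\eps)\gamma_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two steps prove (a), and the next three prove (b).

\paragraph{Bound over one window.}
Let $\omega\in\mathcal B_j$, $j\le N$, and choose a cell containing it. The weights are products, so summing $h_i(a_j)$ over all nodes with a given truncation $i|l=i'$ gives $h_{i'}(a_l)$. Hence one convex combination describes all times in the window:
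\[
\xi_{1:j}-\phi_{1:j}=\sum_ih_i(a_j)\left(z_{1:j}-\mathbf K_i\nu_j-\boldsymbol\kappa_i\right),
\]
where $i$ runs over the data corners of the cell.

On an inner cell, the vector in parentheses equals $(Z-\mathbf K_iH)r_j$. By \eqref{eq:inner}, Lemma~\ref{lem:schur} and convexity, its norm is at most $\gamma|r_j|$. On an outer cell, \eqref{eq:outer} bounds its norm by $\gamma\underline r\le\gamma|r_j|$. Thus the window estimator satisfies \eqref{eq:gain} for all $j\le N$.

\paragraph{Averaging the windows.}
This step applies to any maps $\phi_1,\dots,\phi_N$ that satisfy \eqref{eq:gain} for $j\le N$. Since $\xi_k\in\Xi$, saturation does not increase the error, and convexity gives
\begin{equation}\label{eq:jensen}
|e_k|^2\le\frac1N\sum_{s=k-N}^{k-1}|\xi_k-\hat\xi_{k|s}|^2.
\end{equation}
Fix a horizon $M\ge1$ and a number $\rho\in(0,1]$. For $1-N\le s\le M-1$, put $s_0=\max(s,0)$ and $s_1=\min(s+N,M)$. The guess $\hat\xi_{s_0}$ belongs to $\Xi$, so \eqref{eq:gain} applies between $s_0$ and $s_1$. As $s_1-s_0\le N$, it yields
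\[
\sum_{k=s_0+1}^{s_1}\rho^{-k}|\xi_k-\hat\xi_{k|s}|^2
\le\gamma^2\rho^{-N}\Big(\rho^{-s_0}|e_{s_0}|_P^2+\sum_{k=s_0}^{s_1-1}\rho^{-k}|d_k|_\Gamma^2\Big).
\]
Sum over $s$ and divide by $N$. On the right, $e_0$ occurs $N$ times, each later error occurs at most once, and each $d_k$ occurs $N$ times. Together with \eqref{eq:jensen}, this gives
\begin{equation}\label{eq:average}
\Big(\frac{\rho^N}{\gamma^2}-\frac{\|P\|}N\Big)\sum_{k=1}^M\rho^{-k}|e_k|^2
\le|e_0|_P^2+\sum_{k=0}^{M-1}\rho^{-k}|d_k|_\Gamma^2.
\end{equation}
Taking $\rho=1$ proves (a).

\paragraph{Linear gains for small residuals.}
Choose numbers $\gamma_N<\mu_0<\mu_1<\mu_2<\mu_3<\gamma$. Choose maps $\psi_1,\dots,\psi_N$ that satisfy \eqref{eq:gain} with gain $\mu_0$ for $j\le N$. Define the continuous functions
\[
\beta_j(a_j)=\max_{z'_{0:j}\ne0}\frac{|z'_{1:j}|}{|\bar R_j(a_j)(0,z'_{0:j})|}.
\]
We claim that
\begin{equation}\label{eq:beta}
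r_j(\omega)=0\quad\Longrightarrow\quad\beta_j(a_j)\le\mu_0.
\end{equation}
By Assumption~\ref{as:boundary} and continuity, we may suppose that all $\xi_l$ are interior. A zero residual forces $\nu_j=0$ and $\psi_l(a_l)=\xi_l=\bar\xi_l$. Keep the data fixed and replace each $\xi_l$ with $\xi_l+\lambda z'_l$. For small $\lambda>0$ this gives a record $\omega_\lambda$. The estimates are unchanged, so
\[
\lambda|z'_{1:j}|\le\mu_0\lambda\,|R_j(\omega_\lambda)(0,z'_{0:j})|.
\]
Dividing by $\lambda$ and letting $\lambda\to0$ proves \eqref{eq:beta}.

Call $a_j$ \emph{regular} if $\beta_l(a_l)\le\mu_1$ for all $l\le j$. We construct matrices $K_j(a_j)$, by induction on $j$, such that for regular data
\begin{equation}\label{eq:linear}
\sum_{l=1}^j|z'_l-K_l(a_l)\nu'_l|^2\le\mu_1^2|\bar R_j(a_j)\delta'|^2\qquad\text{for all }\delta'.
\end{equation}
Let $a_j$ be regular, and consider
\[
S(\nu'_j,z'_{0:j})=\mu_1^2|\bar R_j(a_j)\delta'|^2-\sum_{l=1}^{j-1}|z'_l-K_l(a_l)\nu'_l|^2.
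\]
The rows of $\bar R_j$ include those of $\bar R_{j-1}$, padded with zeros. So $S$ is positive semidefinite, trivially for $j=1$ and by the induction hypothesis for $j>1$. Each $\nu'_l$ is a subvector of $\nu'_j$, so $\beta_j\le\mu_1$ gives $S(0,z'_{0:j})\ge|z'_j|^2$. Lemma~\ref{lem:square} now provides $K_j(a_j)$. For other data, set $K_j(a_j)=0$. Taking $z'=0$ in \eqref{eq:linear} shows that all these matrices are uniformly bounded.

Let $\mathbf K(a_j)$ be the stacked gain. There is $t_2>0$ such that, for all $j\le N$,
\begin{equation}\label{eq:local}
|r_j(\omega)|\le t_2\quad\Longrightarrow\quad\|Z(\omega)-\mathbf K(a_j)H(\omega)\|\le\mu_2.
\end{equation}
Otherwise, by compactness, a sequence of records violating the conclusion would converge to a record with zero residual. By \eqref{eq:beta}, applied to the limit and its truncations, their data would eventually be regular. Along the sequence, $R_j$ and $\bar R_j$ have the same limit, of full column rank. Then \eqref{eq:linear} and \eqref{eq:norm} give a contradiction.

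Set $\phi_l^0=\bar\xi_l+K_l(a_l)\nu_l$. We have shown that
\begin{equation}\label{eq:phi0}
|\xi_{1:j}-\phi^0_{1:j}|\le\mu_2|r_j|\qquad\text{if }|r_j|\le t_2.
\end{equation}
Since $Z$, $H$ and $\mathbf K$ are bounded, the same inequality holds for all records with some constant in place of $\mu_2$.

\paragraph{Joining the two estimators.}
A convex combination of $\phi^0$ and $\psi$ preserves the bound if its coefficient is the same at all times in the window. We would like this coefficient to depend on $|r_j|$, which is unknown. We use instead the causal lower bound
\[
\varrho_l(a_l)=\min_{\xi_{0:l}\in\Xi^{l+1}}|r_l(a_l,\xi_{0:l})|.
\]
It satisfies $\varrho_l\le|r_j|$ for $l\le j$. Applying the error bounds of both estimators to a minimizing record gives a constant $c$ with
\begin{equation}\label{eq:close}
|\psi_l-\phi_l^0|\le c\varrho_l.
\end{equation}

For $\Lambda>0$, put $t_1=t_2e^{-\Lambda}$. Let $\chi(r)$ equal $0$ on $[0,t_1]$, $\Lambda^{-1}\log(r/t_1)$ on $[t_1,t_2]$, and $1$ on $[t_2,\infty)$. For $0<\varrho\le r$,
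\begin{equation}\label{eq:log}
\varrho\,|\chi(r)-\chi(\varrho)|\le\frac\varrho\Lambda\log\frac r\varrho\le\frac r\Lambda,
\end{equation}
and the final bound also holds for $\varrho=0$. Define the causal maps
\[
\kappa_l(a_l)=\chi(\varrho_l)(\psi_l-\phi_l^0),\qquad\phi_l^1=\phi_l^0+\kappa_l.
\]
Fix a record of length $j$, and put $\lambda=\chi(|r_j|)$. If $\lambda<1$, then $|r_j|<t_2$. By \eqref{eq:phi0} and the choice of $\psi$,
\[
|\xi_{1:j}-(1-\lambda)\phi^0_{1:j}-\lambda\psi_{1:j}|\le\mu_2|r_j|.
\]
By \eqref{eq:close} and \eqref{eq:log}, each $\phi_l^1$ lies within $c|r_j|/\Lambda$ of $(1-\lambda)\phi_l^0+\lambda\psi_l$. Choose $\Lambda$ so that $\mu_2+c\sqrt N/\Lambda\le\mu_3$. Then, for all records of length $j\le N$,
\begin{equation}\label{eq:glued}
|\xi_{1:j}-\phi^1_{1:j}|\le\mu_3|r_j|.
\end{equation}
Moreover, $\kappa_1,\dots,\kappa_j$ vanish on every record with $|r_j|\le t_1$.

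\paragraph{Passing to a grid.}
Fix $t\in(0,t_1)$. Let $K_{l,i}$ and $\kappa_{l,i}$ be the values of the maps $K_l$ and $\kappa_l$ at the node $i$. These maps need not be continuous. Given a cell and a data corner $i$, choose a record $\omega$ in the cell whose data are that corner. Below, $o(1)$ tends to zero with the mesh, uniformly over all cells.

On a sufficiently fine grid, $|r_j|\le t_1$ throughout each inner cell, so $\boldsymbol\kappa_i=0$. The functions $Z$ and $H$ are uniformly continuous and the gains are bounded. Hence \eqref{eq:local} at $\omega$ gives
\[
\|Z^q-\mathbf K_iH^q\|\le\mu_2+o(1)\le\gamma.
\]
On an outer cell, \eqref{eq:glued} at $\omega$ and the uniform continuity of $z$, $\nu$ and $r_j$ give
\[
|z^q-\mathbf K_i\nu^q-\boldsymbol\kappa_i|\le\mu_3\underline r+o(1)\le\gamma\underline r,
\]
because $\underline r>t$. Lemma~\ref{lem:schur} yields \eqref{eq:inner} and \eqref{eq:outer}. There are finitely many phases, so (b) follows.

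\paragraph{Choice of the window length.}
For $0<\eps\le1$, concavity gives $1-(1+\eps)^{-2}\ge3\eps/4$. Under the hypotheses of (c),
\[
\gamma_*^{-2}-\|P\|/N\ge(1-\eps/2)\gamma_*^{-2}>(1+\eps)^{-2}\gamma_*^{-2}.
\]
Applying (b) and (a) with $\gamma$ slightly larger than $\gamma_*$ proves (c).
\end{proof}

The same grids also give lower bounds on $\gamma_*$, so the quality of a design can be certified without knowing the optimal gain.

\begin{corollary}\label{cor:twosided}
Let $\underline\gamma$ be the infimum of the numbers $\gamma$ for which there are vectors $\psi_{l,i}\in\Xi$ satisfying the finitely many convex constraints
\[
\big|\xi_{1:j}-(\psi_{l,i|l})_{l=1}^j\big|\le\gamma|r_j(\omega)|
\]
at all nodes $\omega=(i,\xi_{0:j})$ of $\mathcal B_j$, for all $j\le N$ and all phases. Let $\overline\gamma$ be any value of $\gamma$ for which \eqref{eq:inner}--\eqref{eq:outer} are feasible. Then, with $\infty^{-2}=0$,
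\[
\overline\gamma^{\,-2}-\|P\|/N\ \le\ \gamma_*^{-2}\ \le\ \underline\gamma^{-2}.
\]
Under Assumption~\ref{as:boundary}, the gap between the two bounds can be made arbitrarily close to $\|P\|/N$ by the choice of the threshold, the grid and $\overline\gamma$.
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{th:main}(a) when its left side is positive, and is trivial otherwise. Saturating any window estimator and restricting it to the nodes gives $\underline\gamma\le\gamma_N\le\gamma_*$.

The choice $\phi_l=\bar\xi_l$ shows that $\gamma_N$ is finite. By Theorem~\ref{th:main}(b), $\overline\gamma$ can be taken arbitrarily close to $\gamma_N$. It remains to show that $\underline\gamma\to\gamma_N$ as the mesh tends to zero. Suppose that $\underline\gamma<\mu$ along a sequence of such grids. Rounding each data coordinate to a nearest node gives causal maps $\psi_l:\mathcal A_l\to\Xi$ with
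\[
|\xi_{1:j}-\psi_{1:j}|\le\mu|r_j|+o(1)
\]
on all records of length $j\le N$. By Tychonoff's theorem, these maps have a cluster point for pointwise convergence. It satisfies \eqref{eq:gain} with gain $\mu$ for $j\le N$, so $\gamma_N\le\mu$.
\end{proof}

\begin{remark}
Suppose that an observer of the form in \cite{sram} satisfies, with a uniform margin, the quadratic dissipation inequality used there to derive \eqref{eq:old}. Its gains are bounded, so Young's inequality accounts for $w$ and $v$ with sufficiently large weights. Thus $\gamma_*\le1$ in Case B, with the other weights taken from \eqref{eq:old}. Theorem~\ref{th:main}(c) then matches this bound within any factor $1+\eps$, on all boxes with $0\notin\partial\Xi$. The window length can be chosen independently of the size of the boxes.
\end{remark}

\section{Adaptive Observer Design}\label{sec:adaptive}

We now specialize to Case A, where only the noise and the parameter increments drive the error.

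\begin{theorem}\label{th:adaptive}
In Case A and under Assumption~\ref{as:boundary}, the following are equivalent.
\begin{enumerate}
\item[(i)] Some causal observer has finite gain.
\item[(ii)] The LMIs \eqref{eq:inner}--\eqref{eq:outer} are feasible with $\gamma^2\|P\|<N$ for some window length, threshold and grid.
\item[(iii)] There are a causal observer and constants $c>0$, $\rho\in(0,1)$ such that, for all phases and records,
\begin{equation}\label{eq:iss}
|e_k|^2\le c\Big(\rho^k|e_0|^2+\sum_{l=0}^{k-1}\rho^{k-l}\big(|w_l|^2+|\Delta\Theta_l|^2+|v_l|^2\big)\Big).
\end{equation}
\end{enumerate}
Every observer \eqref{eq:observer} obtained from (ii) satisfies \eqref{eq:iss}. In particular, for constant parameters and zero noise, its state and parameter errors decay exponentially from every initial guess in $\Xi$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:main}(c) shows that (i) implies (ii). Given (ii), choose $\rho<1$ with $\rho^N>\gamma^2\|P\|/N$. Keeping only the last term on the left of \eqref{eq:average} gives \eqref{eq:iss}. Summing \eqref{eq:iss} over $k$ shows that (iii) implies (i).
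\end{proof}

Whatever detectability and excitation conditions allow another method to establish \eqref{eq:iss} on the given boxes therefore also make the LMIs feasible.

The observer of \cite{sram} has order $n_x+n_\theta$, whereas ours has order proportional to $1/\eps$. The next result shows that this growth cannot be avoided for the class \eqref{eq:plant}. The use of Lemma~\ref{lem:bu} against continuous encodings follows \cite{dhm}.

\begin{theorem}\label{th:order}
Let $m\ge3$ be an integer and $\eps=1/(4m+9)$. There is a problem in Case A, with smooth $f$, periodic input boxes, $n_x=n_u=n_y=2$, $n_\theta=1$ and $P=2I$, that satisfies Assumption~\ref{as:boundary} and has the following properties.
\begin{enumerate}
\item[(a)] The optimal gain satisfies $\gamma_*^2\le1+\eps$, and Theorem~\ref{th:main} gives an observer of gain at most $(1+\eps)\gamma_*$ and order at most $28(1+1/\eps)$.
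\item[(b)] Every continuous observer of gain at most $(1+\eps)\gamma_*$ has order at least $m-1=(1/\eps-13)/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
The plant presents $m$ measurements and reveals only afterwards which of them is useful.

\paragraph{The plant.}
Choose distinct $\tau_1,\dots,\tau_m\in[\frac12,1]$. Choose a smooth map $b=(b_1,\dots,b_m)$ from $\R$ to the unit sphere of $\R^m$ such that $b(\tau_l^2)$ is the $l$th coordinate vector. Let $T=m+3$ and $u_k=(l,\alpha_k)$, where $l=k\bmod T$ and $\alpha_k\in[-\frac12,\frac12]$. For a small $\sigma>0$, define
\[
g_l(\alpha,\Theta)=
\begin{cases}
(0,\ 0),&l=0,\\
\big(\Theta,\ (\Theta-\alpha)b_l(\Theta^2)\big),&1\le l\le m,\\
(\Theta^2/\sqrt\sigma,\ 0),&l=m+1,\\
(\Theta,\ \Theta),&l=m+2.
\end{cases}
\]
The plant is
\[
x_{k+1}=\sigma g_l(\alpha_k,\Theta_k)+w_k,\qquad y_k=x_k+v_k,
\]
and polynomial interpolation in $l$ makes $f$ smooth. Take $\mathcal P=[-1,1]$, $\mathcal X=\mathcal Y=[-1,1]^2$ and $\Gamma=\diag(\sigma^{-4}I_2,\sigma^{-2},\sigma^{-2}I_2)$. For small $\sigma$, the invariance condition of Remark~\ref{rem:boundary} holds.

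\paragraph{An upper bound on the optimal gain.}
The reading
\[
p_k=y_{k+1}/\sigma=g_l(\alpha_k,\Theta_k)+(w_k+v_{k+1})/\sigma
\]
is available for computing $\hat\Theta_{k+2}$. Denote its components by $p_{k,1}$ and $p_{k,2}$. Before saturation to $\mathcal P$, set
\[
\hat\Theta_{k+2}=
\begin{cases}
p_{k,1},&l\in\{1,\dots,m,m+2\},\\
p_{k-1,2},&l=0,\\
\sum_{i=1}^mb_i(\hat s)\big(p_{k_i,2}+\alpha_{k_i}b_i(\hat s)\big),&l=m+1.
\end{cases}
\]
Here $k_i=k-m-1+i$, and $\hat s$ is the projection of $\sqrt\sigma\,p_{k,1}$ onto $[0,1]$. Use the initial guess for the first estimate, and also whenever a required reading has an index before the starting time. The latter happens only at the first use of the rule for $l=0$ if the starting phase is $0$, and only at the first use of the rule for $l=m+1$ if the starting phase is between $2$ and $m+1$. So the guess is used at most twice.

Let $c_m$ denote constants independent of $\sigma$. In the rule for $l=m+1$, we have $|\hat s-\Theta_k^2|\le|w_k+v_{k+1}|/\sqrt\sigma$ and
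\[
\Big|p_{k_i,2}+\alpha_{k_i}b_i(\hat s)-\Theta_kb_i(\hat s)-\frac{v_{k_i+1,2}}\sigma\Big|
\le c_m\Big(|\Theta_{k_i}-\Theta_k|+|\hat s-\Theta_k^2|+\frac{|w_{k_i}|}\sigma\Big).
\]
Recall that $|b(\hat s)|=1$. Each parameter error before saturation is therefore the sum of a main term and a remainder. Up to sign, the main term is the initial parameter error, or one entry of $v/\sigma$, or a combination of $m$ entries of $v/\sigma$ with a unit coefficient vector. No noise entry is used in two main terms. Since $P=2I$, the main terms over $j$ steps have Euclidean norm at most $|r_j|$.

The remainder is bounded by $c_m$ times the sum of
\[
|\Delta\Theta_i|+|w_i|/\sigma+|v_i|/\sqrt\sigma\ \le\ 3\sqrt\sigma\,|d_i|_\Gamma
\]
over at most $T$ preceding times. So the remainders have norm at most $c_m\sqrt\sigma|r_j|$.

Finally, set $\hat x_{k+1}=\sigma g_l(\alpha_k,\hat\Theta_k)$. Its error is at most $c_m\sqrt\sigma|\Theta_k-\hat\Theta_k|+|w_k|$. Altogether $\gamma_*\le1+c_m\sqrt\sigma$. Since $(1+\eps)^2<1+3\eps$, we can fix $\sigma$ so that
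\begin{equation}\label{eq:sigma}
(1+\eps)^2\gamma_*^2<1+3\eps.
\end{equation}
In particular, $\gamma_*^2\le1+\eps$. Theorem~\ref{th:main}(c) applies with $N=4(1+1/\eps)$, and the order is at most $7N$. This proves (a).

\paragraph{Observers of small order.}
Consider a continuous observer of order at most $m-2$ and gain $\gamma$. Start it at phase $0$ with $\hat\xi_0=0$, and feed it $y_0=\dots=y_{m+1}=0$. Let $\alpha=(\alpha_1,\dots,\alpha_m)$ range over the boundary of $[-\frac12,\frac12]^m$, with all other $\alpha_k$ equal to zero. By Lemma~\ref{lem:bu}, the continuous map
\[
\alpha\longmapsto\Big(\zeta_{m+1},\ \sum_{k=1}^m\hat\Theta_k\Big)
\]
takes the same value at some $\alpha$ and $-\alpha$. After exchanging them if necessary, $\alpha_i=\frac12$ for some $i$. Put $\tau=\tau_i$.

Form two records of length $m+3$, with $x_0=0$ and $w=0$. The first has inputs $\alpha$ and constant parameter $\tau$. The second has inputs $-\alpha$ and constant parameter $-\tau$. In both, choose $v$ so that $y_0=\dots=y_{m+1}=0$ and $v_{m+2}=0$. Then $y_{m+2}=(\sqrt\sigma\tau^2,0)$ in both records, and each has
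\[
|r_{m+3}|^2=2\tau^2+m\tau^2+(\tau-\tfrac12)^2\le(m+\tfrac94)\tau^2.
\]

The observer states agree at time $m+1$, and so do all inputs and outputs from then on. Hence the two sequences of estimates, $\hat\Theta_k^+$ and $\hat\Theta_k^-$, have equal sums over $1\le k\le m+3$. Expanding the squares gives
\[
\sum_{k=1}^{m+3}\left[(\tau-\hat\Theta_k^+)^2+(\tau+\hat\Theta_k^-)^2\right]\ge2(m+3)\tau^2.
\]
Therefore $\gamma^2\ge(m+3)/(m+\frac94)=1+3\eps$. By \eqref{eq:sigma}, $\gamma>(1+\eps)\gamma_*$, which proves (b).
\end{proof}

\section{Illustrative Example}\label{sec:example}

The improvement is strict already in the class \eqref{eq:lpv}. Let $x=(x^a,x^b)\in\R\times\R^3$, $\Theta\in[-1,1]$ and $u\in[1,2]$, and consider
\[
x^a_{k+1}=\Theta_ku_k+w^a_k,\qquad
x^b_{k+1}=D(\Theta_k)x^b_k+B^bu_k+w^b_k,\qquad
y_k=x^a_k+v_k,
\]
where
\[
D(\Theta)=\begin{bmatrix}0&1&0\\\Theta&0&1\\0&-\Theta&0\end{bmatrix},\qquad
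B^b=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]

In the notation of \cite{sram}, the LMIs of its Theorem~1 contain the principal submatrices
\[
\begin{bmatrix}I-P_0&(A_i-L_iC)^TP_0\\ *&-P_0\end{bmatrix}<0.
\]
They require both matrices $A_i-L_iC$ to be contractions in one norm. These matrices leave the subspace $x^a=0$ invariant and act on it as $D(1)$ and $D(-1)$. The product $D(1)D(-1)$ has the eigenvector $(0,1,0)$ with eigenvalue $2$. Those LMIs are therefore infeasible for every choice of gains and weights.

On the other hand, $D(\Theta)^3=0$ for each fixed $\Theta$. For $k\ge3$, let $\hat\Theta_k$ be the projection of $y_{k-1}/u_{k-2}$ onto $[-1,1]$, and set
\[
\hat x^a_k=\hat\Theta_ku_{k-1},\qquad\hat x^b_k=\sum_{l=0}^2D(\hat\Theta_k)^lB^bu_{k-1-l}.
\]
For $k=1,2$, use the reference $\bar\xi_k$ of Case A. The product $D(\Theta_{k-1})D(\Theta_{k-2})D(\Theta_{k-3})$ has norm $O(|\Delta\Theta_{k-2}|+|\Delta\Theta_{k-3}|)$. Expanding three steps of the plant thus gives, on any state box,
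\[
|e_k|\le c\sum_{l=k-3}^{k-1}|d_l|,\qquad k\ge3.
\]
Hence $\gamma_*<\infty$ in Case A. By Remark~\ref{rem:boundary}, there are arbitrarily large boxes that satisfy Assumption~\ref{as:boundary}. On each of them, the LMIs of Theorem~\ref{th:main} yield observers that satisfy \eqref{eq:iss} and have gain arbitrarily close to the optimum.

\section{Concluding Remarks}\label{sec:conclusion}

For $C^1$ plants with additive noise on bounded boxes, and under Assumption~\ref{as:boundary}, T-S observers of finite order designed by LMIs come arbitrarily close to the best causal observer. The price is the number of LMIs. It grows exponentially with the window length and the dimensions, and we have proved no bound on the required mesh. The results settle which gains can be certified, but they do not give a fast algorithm, and we report no numerical experiments.

Unlike Theorem~1 of \cite{sram}, the design needs known bounds on the state and the input even for the system \eqref{eq:lpv}. Also, the plants in Theorem~\ref{th:order} depend on $\eps$ and are not affine in the parameter. It remains open how fast the order must grow for one fixed plant of the form \eqref{eq:lpv}.

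\end{document}
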